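\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dark}{\mathrm{dark}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}
\title{Logarithmic Regret Against Optimal Duty Cycling with Markov Harvest and Markov Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solar powered sensor node must decide in each slot whether to store energy or to spend it on data. Zhang cast this decision as a budget-dynamic Multi-Arm Bandit (MAB) in which both the harvest and the Value of Information (VoI) are Markov processes. The logarithmic regret bound given there compares with the best single arm and treats the VoI as uncorrelated. For Markov rewards and the true optimal policy, the known general rate is $\widetilde O(\sqrt T)$, even without a battery. This paper proposes Anchored Duty Cycling (ADC), which knows neither the transition matrices nor the horizon. Its regret against the true optimal policy is $O(\ln T)$ on Lebesgue-almost every instance and $O(\sqrt T\ln^2T)$ on every instance with positive transition probabilities. The battery may be real-valued, lossy and leaky, and no gap between actions is assumed. We also prove that the logarithmic order is optimal and that the exceptional instances cannot be removed: for a node with three states and two binary arms, no policy meets any prescribed rate $o(\sqrt T)$ on all instances.
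\end{abstract}

\section{Introduction}
Solar harvesting lets a sensor node run indefinitely, but not at full duty cycle. Since charging wastes energy and data differ in importance, it matters in which slots the node works. Zhang~\cite{zhang} treats sampling, receiving and transmitting as the arms of a bandit whose budget is the harvested energy. The main result there, Theorem~4, bounds the regret of the Opportunistic Duty Cycling scheme by $O(\ln|T'|)$, where $T'$ is the set of sunny slots. Under a Markov harvest this is of order $\ln T$ for a period of $T$ slots. That theorem leaves three issues open.

1) The benchmark. The optimal policy is replaced by the best single arm. The two can differ by an amount linear in $T$.

2) Correlated VoI. The model makes the VoI a Markov process, whereas the proof uses a concentration inequality for rewards with a constant conditional mean. With Markov VoI the arms are restless: they keep moving while the node is not looking.

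3) The battery. An optimal policy reacts to the stored energy. With real-valued costs or leakage, this quantity can take infinitely many values.

Other work does not settle these issues. Logarithmic bounds for bandits with a replenished budget assume independent outcomes and separation conditions~\cite{kumar,elumar}. For restless arms without an energy constraint, the best general guarantee that we know against the optimal policy is $\widetilde O(\sqrt T)$~\cite{ortner}. Logarithmic or nearly logarithmic bounds need special structure~\cite{dai} or a gap hypothesis on the optimality equation~\cite{tekin}.

\textbf{Contributions.} An instance consists of the transition matrices and the VoI levels. Regret is measured against the best policy that knows the instance and the horizon.

1) We give one scheme, ADC, whose regret is $O(\ln T)$ on almost every instance and $O(\sqrt T\ln^2T)$ on every instance (Theorem~\ref{thm:main}). This resolves the three issues together. The ordinary restless bandit is a special case, so there too the rate improves from $\widetilde O(\sqrt T)$ to $O(\ln T)$ outside a null set.

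2) We prove that the optimal long-run VoI is always attained by a policy that can return to one fixed information state, from anywhere, in a bounded number of steps (Theorem~\ref{thm:anchor}). Combined with Alexandrov's theorem on convex functions, this takes the place of a gap hypothesis.

3) We show that the order $\ln T$ is necessary on a set of positive measure (Theorem~\ref{thm:log}). We also show that ``almost every'' cannot become ``every'', even if $\ln T$ is relaxed to an arbitrary rate $o(\sqrt T)$ (Theorem~\ref{thm:baire}).

The constants depend on the instance and are not explicit. ADC solves planning problems for estimated instances, and we make no claim about its running time.

\textbf{Road map.} Section~\ref{sec:motivation} motivates the approach and Section~\ref{sec:model} states the problem. Section~\ref{sec:adc} develops the structure of optimal policies and presents ADC. Section~\ref{sec:analysis} bounds its regret, and Section~\ref{sec:lower} gives the lower bounds. Related work and conclusions are in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

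\section{Preliminary Examples and Motivation}\label{sec:motivation}
\subsection{Correlated VoI}
Let energy be plentiful, and take two independent stationary arms with VoI $0$ or $1$. Each keeps its value from one slot to the next with probability $(1+\rho)/2$, where $0<\rho<1$. Either arm alone earns $1/2$ per slot. Now pull arm~1 in odd slots. In the following slot, repeat it if it showed $1$, and otherwise pull arm~2. This earns $1/2+\rho/8$ per slot. A scheme can therefore match the best arm and still have linear regret against the optimal policy.

\subsection{Arbitrarily Close Decisions}
If such an arm showed $1$ exactly $n$ slots ago, its expected VoI is $(1+\rho^n)/2$. With two different correlations, the node has to compare $\rho_1^{n_1}$ with $\rho_2^{n_2}$, and cloudy spells make the ages $n_1,n_2$ unbounded. The advantage of one action over another can thus be arbitrarily small. An analysis that divides by the smallest gap then gives nothing.

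\subsection{Call for a Second-Order Analysis}
After $t$ slots the relevant parameters are known to within about $t^{-1/2}$. If planning with an error $\varepsilon$ loses $\varepsilon$ per slot, the total loss is of order $\sqrt T$. If it loses $\varepsilon^2$, the total is of order $\ln T$. We will prove that the second case holds almost everywhere, provided that the node plans within a suitable class of policies. Table~\ref{tab:symbols} collects the notation.

\begin{table}[h]
\caption{Main symbols}\label{tab:symbols}
\centering
\begin{tabular}{c|l}
\hline
$P=(P_0,\dots,P_K)$ & Transition matrices of the sun and the arms\\
$v_j(y)$, $I_t$ & VoI levels, VoI earned in slot $t$\\
$e$, $x$ & Node state, information state\\
$J_B$, $J$ & Optimal gain with the arms in $B$, with all arms\\
$\Pi_{B,N}$, $G_{B,N}$ & Anchored policies, their best gain\\
$A$ & Set of essential arms\\
$\cC$, $U$ & Confidence set, largest gain on it\\
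$R_T$ & Regret\\
\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Node and Energy Model}
There are $K+1$ independent Markov chains $Y_0,\dots,Y_K$ on known finite sets. They move in every slot, whatever the node does. The chain $Y_0$ is the solar state, and one of its values is called \emph{dark}. For $j\in[K]=\{1,\dots,K\}$, the data of arm $j$ has VoI $v_j(Y_j(t))\in[0,1]$. The levels $v_j(y)$ are known.

The transition matrix $P_j$ of $Y_j$ is unknown and lies in a known set $\Theta_j$. This set consists either of all stochastic matrices with positive entries, or of those among them that have equal rows. The second choice describes a memoryless chain. Put $\Theta=\prod_j\Theta_j$. It is an open convex subset of an affine space and carries the Lebesgue measure of that space. An \emph{instance} is a pair $(v,P)$ with $P\in\Theta$. The norm $\|\cdot\|$ is the largest absolute row sum, maximized over $j$ for a tuple of matrices.

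The node has a state $e$ in a countable set. In slot $t$ it sees $s=Y_0(t)$ and chooses an action $a_t$ from a known set $\mathcal A(e,s)\subseteq\{0,\dots,K\}$. Action $0$ means sleeping and storing energy. It is always allowed and earns $I_t=0$. Action $j\ge1$ reveals $Y_j(t)$ and earns $I_t=v_j(Y_j(t))$. The next node state is a known function $\Phi(e,s,a_t)$.

A \emph{script} from $e$ is a finite sequence of solar states and actions in which each action is allowed at the node state then reached. We assume the following for some integer $M$ and some finite set $\cE_\circ$ of node states.
\begin{itemize}
\item[(A1)] Every script of $M$ dark slots ends in $\cE_\circ$.
\item[(A2)] From every node state, each element of $\cE_\circ$ is reached by some script of length at most $M$.
\item[(A3)] From every node state and for every arm $j$, some script of length at most $M$ ends with two consecutive pulls of $j$.
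\end{itemize}
To \emph{attempt} a script, the node sleeps in the current slot and takes the script from the resulting node state. It follows the script as long as the solar states agree with it, and sleeps through any remaining slots of the script.

The main example is a battery of finite capacity $E_{\max}$, charge efficiency $\lambda$ and retention factor $\alpha\in(0,1]$. Let $e^h(s)$ be the harvest. Let $\theta(s)\in\{0,1\}$ indicate that it can power the node, with $\theta(\dark)=0$ and $\theta\not\equiv0$. Then $\Phi(e,s,a)$ is the projection onto $[0,E_{\max}]$ of
\begin{equation}\label{eq:battery}
\alpha e+\lambda\theta(s)e^h(s)\one\{a=0\}-(1-\theta(s))c_a ,
\end{equation}
and arm $j$ is allowed if $\theta(s)=1$ or $\alpha e\ge c_j$. Only countably many levels are reachable. If $c_0,\dots,c_K>0$, a long dark spell empties the battery, and (A1)--(A3) hold with $\cE_\circ=\{0\}$.

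The update in Algorithm~1 of~\cite{zhang} is \eqref{eq:battery} with $\alpha=1$ and $c_0=0$. With a finite capacity, this case also satisfies (A1)--(A3) if all energies are multiples of a common unit and the battery starts full. Here $\cE_\circ$ is the set of all reachable levels. A battery of unlimited capacity is not covered. Finally, a node with one state and no restrictions is the ordinary restless bandit.

\subsection{Duty Cycling Problem}
A policy chooses allowed actions on the basis of past observations and the current solar state. Let $V_T$ be the largest value of $\E\sum_{t\le T}I_t$ over all policies, which may depend on the instance and on $T$. The problem is to approach $V_T$ with a single policy that depends on neither $P$ nor $T$.

For convenience the values $Y_j(0)$ are known. Otherwise the node first repeats the calibration rounds of Section~\ref{sec:scheme} until one round shows every arm, which takes bounded expected time.

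\section{Anchored Duty Cycling}\label{sec:adc}
This section rewrites the problem as a Markov decision process, identifies a class of policies containing an optimal one, and presents ADC.

\subsection{Budget-dynamic MAB with Restless Arms}
Suppose that only the arms in $B\subseteq[K]$ may be used. As in~\cite{ortner,tekin}, the history is summarized by the \emph{information state}
\[
x=\bigl(e,s,(y_j,n_j)_{j\in B}\bigr),
\]
where $y_j$ is the last value seen on arm $j$ and $n_j\ge1$ is its age. The \emph{outcome} of action $a$ consists of the next solar state, drawn from $P_0(s,\cdot)$, and, if $a\ge1$, an independent value drawn from $P_a^{n_a}(y_a,\cdot)$. The action and the outcome determine the reward $I$ and the next state $x'$. If all entries of $P$ are at least $\delta$, every outcome has probability at least $\delta^2$.

It will be useful to pay a bonus $z_j\in\mathbb R$ for each pull of arm $j$, with $z_0=0$. The next lemma adapts a convexity argument for partially observed systems~\cite{platzman,hsu}.

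\begin{lemma}\label{lem:acoe}
Let all entries of $P$ be at least $\delta\in(0,1)$, and put $H=H(\delta)=2(M+1)\delta^{-(M+1+K)}$. For all $B$ and $z$ there are a number $J_B(P,z)$ and a function $h$ with $0\le h\le(1+2\|z\|_\infty)H$ such that, for every $x$,
\begin{equation}\label{eq:acoe}
J_B(P,z)+h(x)=\max_a\E_P[I+z_a+h(x')\mid x,a].
\end{equation}
The maximum is over the allowed actions in $B\cup\{0\}$.
\end{lemma}
\begin{IEEEproof}
After an affine change, all rewards, bonuses included, lie in $[0,1]$. We must then obtain $0\le h\le H$. Fix a discount factor $\beta<1$. Let $W(e,s,b)$ be the optimal discounted reward when the current vector of arm values has an arbitrary joint law $b$. It is a supremum of linear functions of $b$, so it is convex in $b$. Let $\overline W$ and $\underline W$ be its supremum and infimum over all arguments. Put $m=M+1$ and $q=\delta^m$.

With probability at least $q$ the next $m$ solar states are dark. In that case, by (A1), after $m$ slots the node state lies in $\cE_\circ$ and the solar state is dark. The conditional law of the arm values then has all entries at least $\delta^K$, because the arms have moved since the last observation. Let $W^\circ$ be the supremum of $W$ over such arguments, and let $e^*\in\cE_\circ$ be a node state at which this supremum is approached. Dynamic programming over $m$ slots gives
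\[
\overline W\le m+qW^\circ+(1-q)\overline W ,
\]
so $W^\circ\ge\overline W-m/q$.

Given any law $b'$, a law with entries at least $\delta^K$ can be written as $\delta^Kb'+(1-\delta^K)b''$ for some law $b''$. By convexity,
$W^\circ\le\delta^KW(e^*,\dark,b')+(1-\delta^K)\overline W$. Hence
\[
W_\circ:=\inf_{b'}W(e^*,\dark,b')\ge\overline W-m/(q\delta^K).
\]
From any state, the node can attempt a script leading to $e^*$. This takes at most $m$ slots, and with probability at least $q$ it succeeds and is followed by a dark slot. Since $(1-\beta^m)W\le m$, we get
$\underline W\ge-m+qW_\circ+(1-q)\underline W$.
Thus $\underline W\ge W_\circ-m/q\ge\overline W-H$.

On information states, $h_\beta=W-\underline W$ lies in $[0,H]$ and satisfies
\[
(1-\beta)\underline W+h_\beta(x)=\max_a\E[\text{reward}+\beta h_\beta(x')\mid x,a].
\]
There are countably many states and finitely many actions and outcomes. A diagonal subsequence as $\beta\uparrow1$ gives \eqref{eq:acoe}.
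\end{IEEEproof}

We omit $z$ when it is zero and $B$ when it is $[K]$, and write $J_{-j}=J_{[K]\setminus\{j\}}$. A stationary policy that attains the maximum in \eqref{eq:acoe} is \emph{greedy}. Sum \eqref{eq:acoe} over $n$ slots with $z=0$. From any state, every policy on $B$ earns at most $nJ_B(P)+H$ in expectation, and a greedy policy earns at least $nJ_B(P)-H$. In particular,
\begin{equation}\label{eq:VT}
|V_T-TJ(P)|\le H .
\end{equation}
In the same way, $J_B(P,z)$ is the limit of the optimal $n$-slot values divided by $n$. It is therefore Borel in $(v,P,z)$, convex and nondecreasing in $z$, and nondecreasing in $B$.

\begin{lemma}\label{lem:compare}
Let $P,\delta,H$ be as in Lemma~\ref{lem:acoe}, and put $B^c=[K]\setminus B$.

(a) Let $h$ solve \eqref{eq:acoe} for $B$ and $z=0$. Under any policy on all the arms,
\[
\sum_{t\le n}\bigl(I_t-J_B(P)-(H+1)\one\{a_t\in B^c\}\bigr)+h(x_{n+1})
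\]
is a supermartingale. Moreover $J(P,-(H+1)\one_{B^c})=J_B(P)$.

(b) Put $L=(3H+1)/\delta$. For $Q\in\Theta$ and $z\in[0,1]^K$,
\begin{multline}\label{eq:perturb}
J_B(Q)\le J_B(P,z)+L\|Q_0-P_0\|\\
+\sum_{j\in B}\bigl(L\|Q_j-P_j\|-z_j\bigr)^+ .
\end{multline}
In particular $J_B$ is locally Lipschitz on $\Theta$. It depends only on the chains in $B\cup\{0\}$.
\end{lemma}
\begin{IEEEproof}
(a) For actions in $B\cup\{0\}$ use \eqref{eq:acoe}. For the other actions the increment is at most $1-(H+1)+H=0$. This gives ``$\le$'' in the identity, and ignoring the arms in $B^c$ gives ``$\ge$''.

(b) We have
\[
Q_j^n-P_j^n=\sum_{i<n}Q_j^i(Q_j-P_j)P_j^{n-1-i}.
\]
Multiplication by $P_j$ contracts the $\ell_1$ norm of a row with sum zero by the factor $1-\delta$. So $\|Q_j^n-P_j^n\|\le\|Q_j-P_j\|/\delta$ for all $n$. Take $h$ from \eqref{eq:acoe} for $(P,z)$, so that $0\le I+h\le3H+1$. Then $\E_Q[I+h(x')\mid x,a]-h(x)$ is at most the right side of \eqref{eq:perturb}, for all $x$ and $a$. Sum over $n$ slots, divide by $n$, and let $n\to\infty$.
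\end{IEEEproof}

\subsection{Anchored Policies}
A \emph{path} is a finite sequence of allowed actions and outcomes. It is a $\pi$-path if its actions are those of the policy $\pi$. A deterministic stationary policy $\pi$ on the information states for $B$ is \emph{$N$-anchored} if there is a state $x_\circ$, its anchor, that is reached from every state by some $\pi$-path of length between $1$ and $N$. Let $\Pi_{B,N}$ be the set of these policies. This set does not depend on the instance.

\begin{theorem}\label{thm:anchor}
Suppose that $J_{B\setminus\{j\}}(P)<J_B(P)$ for every $j\in B$. Then, for some $N$, a policy in $\Pi_{B,N}$ started at its anchor has long-run average VoI $J_B(P)$. In particular this applies, on every instance, to any minimal $B$ with $J_B(P)=J(P)$.
\end{theorem}
\begin{IEEEproof}
Let $\pi^*$ be greedy for $B$. Choose $n_0$ with $n_0(J_B-J_{B\setminus\{j\}})>2H$ for all $j\in B$. From every state and for every $j\in B$, some $\pi^*$-path of length $n_0$ pulls $j$. Otherwise $\pi^*$ would act for $n_0$ slots as a policy on $B\setminus\{j\}$, which gives $n_0J_B-H\le n_0J_{B\setminus\{j\}}+H$.

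Concatenate such paths for all $j\in B$, and continue with $M+1$ dark outcomes. Put $n_1=Kn_0+M+1$. We see that from every state a $\pi^*$-path of positive length at most $n_1$ enters the finite set
\[
F=\{x:\ e\in\cE_\circ,\ s=\dark,\ \text{all ages}\le n_1\}.
\]
Draw an edge between two states of $F$ when a $\pi^*$-path of positive length leads from the first to the second. Every vertex has an outgoing edge. Choose $x_\circ$ in a strongly connected component that no edge leaves, and let $Z$ be the set of all states reachable from $x_\circ$ under $\pi^*$. From any state of $Z$, a $\pi^*$-path enters $F\cap Z$ within $n_1$ steps. The finite set $F\cap Z$ is the chosen component, so a further $\pi^*$-path of bounded length leads to $x_\circ$.

It remains to treat the states outside $Z$. Fix a $\pi^*$-path of positive length from $x_\circ$ to itself. It pulls every arm of $B$, since otherwise an age would increase. From any state, (A2) gives a path of length at most $M+1$ to a state with the same $(e,s)$ as $x_\circ$. From there, replay the actions and outcomes of the fixed cycle. This is allowed, because feasibility depends only on $(e,s)$. It overwrites every pair $(y_j,n_j)$, and so it ends at $x_\circ$. Thus all states are within a bounded path length of $Z$.

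Let $\pi=\pi^*$ on $Z$. Elsewhere let $\pi$ take the first action of a shortest path to $Z$. Then $\pi$ is anchored at $x_\circ$, and from $x_\circ$ it behaves exactly like $\pi^*$.
\end{IEEEproof}

Write $g_\pi(P)$ for the long-run average VoI of an anchored policy. Lemma~\ref{lem:smooth} shows that it exists and does not depend on the starting state. Put
\[
G_{B,N}(P)=\sup_{\pi\in\Pi_{B,N}}g_\pi(P)\le J_B(P),
\]
with the value $-\infty$ for an empty class.

\subsection{ADC}\label{sec:scheme}
Let $T_k=2^k$. Epoch $k\ge1$ consists of the slots $T_k/2\le t<T_k$. Put
\[
\delta_k=1/\ln(k+2),\qquad \tau_k=k/\sqrt{T_k}.
\]

\subsubsection{Estimation}
When chain $j$ is observed $n$ slots after it last showed $y$, the new value is a sample of the \emph{cell} $(j,y,n)$. We call $n$ the lag. The solar chain always has lag one. Let $m_{jyn}$ be the number of samples of the cell since slot~1, and let $\hat q_{jyn}$ be their empirical law.

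In epoch $k$, the set $\cC_j$ consists of those $Q_j\in\Theta_j$ with entries at least $\delta_k$ such that
\[
\|Q_j^n(y,\cdot)-\hat q_{jyn}\|_\infty\le\sqrt{2k/m_{jyn}}
\]
for all cells with $m_{jyn}\ge1$. Put $\cC=\prod_j\cC_j$ and $U=\max_{Q\in\cC}J(Q)$. If $\cC$ is empty when it is needed, the node sleeps until the epoch ends.

For each chain $j$ and value $y$, let $n_y$ be a lag with the most samples. The estimate $\hat P_j$ minimizes
\[
\max_y\|Q_j^{n_y}(y,\cdot)-\hat q_{jyn_y}\|_\infty
\]
over $Q_j\in\cC_j$. Values $y$ without samples are ignored.

\subsubsection{Calibration}
A set $B\subseteq[K]$ is \emph{certified} if
\begin{equation}\label{eq:cert}
\max_{j\in B\cup\{0\}}\operatorname{diam}\cC_j\le\tau_k
\quad\text{and}\quad
\min_{Q\in\cC}J_B(Q)\ge U-\tau_k .
\end{equation}
In a \emph{calibration round} the node attempts the script of (A3) once for each arm. A round takes at most $K(M+1)$ slots.

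\subsubsection{The algorithm}
Algorithm~\ref{alg:adc} calibrates until some set is certified. It then plans for $\hat P$ in the simplest anchored class that appears to be optimal. If the VoI it collects falls behind $U$, it switches to optimistic planning in the manner of UCRL2~\cite{jaksch}. Testing an estimate before exploiting it is an idea from adaptive control~\cite{graves}.

\begin{algorithm}[t]
\caption{ADC in epoch $k$}\label{alg:adc}
\begin{algorithmic}[1]
\WHILE{no set is certified, fewer than $k^2$ rounds have been made since slot 1, and at least $K(M+1)$ slots of the epoch remain}
\STATE \emph{Calibrate:} make one round and update $\cC$.
\ENDWHILE
\STATE Fix the current $U$ and $\hat P$, and a certified set $B$ if there is one.
\IF{$B$ exists and $G_{B',N}(\hat P)\ge U-1/k$ for some $B'\subseteq B$ and $N\le k$}
\STATE Among these pairs minimize $|B'|$, and then $N$.
\STATE Choose $\pi\in\Pi_{B',N}$ with $g_\pi(\hat P)\ge G_{B',N}(\hat P)-1/T_k$.
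\STATE \emph{Exploit:} follow $\pi$ until the epoch ends or the sum of $U-I_t$ over these slots exceeds $k\sqrt{T_k}$.
\ENDIF
\WHILE{the epoch has not ended}
\STATE \emph{Fall back:} update $\cC$ and choose $Q\in\cC$ maximizing $J$. Follow a greedy policy for $Q$ until the epoch ends or some cell gets its first sample or doubles its count.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
The regret of a policy is
\[
R_T=V_T-\E\sum_{t\le T}I_t .
\]
Fix an instance, let $\delta\in(0,1)$ bound its transition probabilities from below, and write $J=J(P)$. The \emph{shortfall} of a set of slots is the sum of $J-I_t$ over it. By \eqref{eq:VT}, $R_T$ is within $H$ of the expected shortfall of the first $T$ slots. Constants may depend on the node and the instance, but not on $k$ or $T$. ``With high probability'' means with probability $1-O(T_k^{-3})$.

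We use two standard results.

\emph{The Azuma--Hoeffding inequality.} If $Z_i$ is a supermartingale with $Z_0=0$ and increments bounded by $b$ in absolute value, then $\Pr(\max_{i\le n}Z_i\ge u)\le e^{-u^2/(2nb^2)}$ for $u>0$. So over $T_k$ steps it stays below $O(b\sqrt{kT_k})$ with high probability.

\emph{Alexandrov's theorem}~\cite[Sec.~6.4]{evans}. A finite convex function $f$ on an open convex subset of $\mathbb R^d$ has, at almost every $p$, an expansion $f(p+u)=f(p)+\ell(u)+q(u)+o(|u|^2)$ with $\ell$ linear and $q$ quadratic.

We first show that the gains in an anchored class are uniformly smooth.

\begin{lemma}\label{lem:smooth}
For all $N$ and $\delta'>0$ there is a constant $C$ with the following property. Let $\pi\in\Pi_{B,N}$, and let $Q\in\Theta$ have entries greater than $\delta'$. Then there is a function $w$ with $|w|\le C$ such that, for all $x$,
\begin{equation}\label{eq:poisson}
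g_\pi(Q)+w(x)=\E_Q[I+w(x')\mid x,\pi(x)].
\end{equation}
Moreover, $g_\pi$ is twice continuously differentiable on this set of $Q$, with first and second derivatives bounded by $C$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma\ge1$ be the number of slots until the anchor is next reached. From every state,
\begin{equation}\label{eq:tail}
\Pr\nolimits_Q(\sigma>iN)\le(1-\delta'^{\,2N})^i .
\end{equation}
Define
\[
g_\pi(Q)=\frac{\E_{x_\circ}\sum_{t\le\sigma}I_t}{\E_{x_\circ}\sigma},
\qquad
w(x)=\E_x\sum_{t\le\sigma}\bigl(I_t-g_\pi(Q)\bigr).
\]
Then $w$ is bounded and $w(x_\circ)=0$. Conditioning on the first outcome gives \eqref{eq:poisson}, which shows that $g_\pi(Q)$ is the long-run average from every state.

Consider a path of length $n$ from $x_\circ$ to its first return. Each arm has the same age at both ends, so the lags of its observations add up to $n$. The probability $p(Q)$ of the path is therefore a polynomial in the entries of $Q$, with nonnegative coefficients and degree at most $D=(K+1)n$. Its first and second partial derivatives are at most $(D/\delta')p(Q)$ and $(D/\delta')^2p(Q)$.

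Write the numerator and the denominator of $g_\pi$ as sums over these paths. The paths of length $n$ contribute $O(n^3\Pr_Q(\sigma=n))$ to any derivative of order at most two. By \eqref{eq:tail} the differentiated series converge uniformly, with bounds that do not depend on $\pi$. The denominator is at least one, and the claim follows.
\end{IEEEproof}

Consequently each finite $G_{B,N}$ is locally Lipschitz in $P$. It is also $1$-Lipschitz in $v$ for the maximum norm.

Call arm $j$ \emph{essential} if $J_{-j}(P)<J(P)$, and let $A$ be the set of essential arms. The instance is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] For every $j\in A^c$ there is $\eta>0$ with $J(P,\eta\one_{\{j\}})=J(P)$.
\item[(R2)] For every chain $j$ and all positive integers $(n_y)_y$, the map $\Psi:Q_j\mapsto(Q_j^{n_y}(y,\cdot))_y$ on $\Theta_j$ has an injective derivative at $P_j$.
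\item[(R3)] For every finite $G=G_{B,N}$ there is $C$ such that, for all $Q$ near $P$,
\[
G(2Q-P)-2G(Q)+G(P)\le C\|Q-P\|^2 .
\]
\end{itemize}

\begin{lemma}\label{lem:generic}
Lebesgue-almost every instance $(v,P)$ is regular.
\end{lemma}
\begin{IEEEproof}
The conditions define Borel sets, since the $J_B$ are Borel and the finite $G_{B,N}$ are continuous. So Fubini's theorem applies.

(R1) Adding $\eta$ to all levels of arm $j$ is the same as paying the bonus $\eta\one_{\{j\}}$, and it leaves $J_{-j}$ unchanged. On a line in this direction, (R1) can fail for $j$ only at the last point where $J=J_{-j}$. The failure set meets each such line at most once, so it is null.

(R2) For a memoryless chain $\Psi$ is the identity. Otherwise $\Psi$ is a polynomial map of the affine space of matrices with unit row sums into itself. At the identity matrix its derivative multiplies row $y$ by $n_y$. Its Jacobian determinant is thus a nonzero polynomial, which vanishes only on a null set. There are countably many choices of lags.

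(R3) Fix $v,B,N$ and $\delta'>0$, and use a Euclidean norm $|\cdot|$. By Lemma~\ref{lem:smooth}, a single constant $C$ makes $g_\pi(Q)+C|Q|^2$ convex for all $\pi\in\Pi_{B,N}$, on the set of $Q$ with entries greater than $\delta'$. The supremum $G(Q)+C|Q|^2$ is convex as well. By Alexandrov's theorem, $G$ has a second-order expansion at almost every $P$ in this set. Insert the expansion in (R3): the constant and linear terms cancel. Finally take the union of the null sets over $B$, $N$ and rational $\delta'$.
\end{IEEEproof}

At a regular instance, planning with a small error costs only its square.

\begin{lemma}\label{lem:plugin}
At a regular instance there is $\eta\in(0,1]$ with
\begin{equation}\label{eq:slack}
J(P,\eta\one_{A^c})=J_A(P)=J .
\end{equation}
There is a smallest $N^*$ with $G_{A,N^*}(P)=J$. For $G=G_{A,N^*}$, all $\pi\in\Pi_{A,N^*}$ and all $Q$ in a fixed neighborhood of $P$,
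\begin{equation}\label{eq:plugin}
J-g_\pi(P)\le2\bigl(G(Q)-g_\pi(Q)\bigr)+C\|Q-P\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $A=[K]$, then \eqref{eq:slack} is trivial. Otherwise, average the bonuses in (R1). Convexity and monotonicity give $J(P,\eta\one_{A^c})=J$ for small $\eta>0$. The convex nondecreasing function $u\mapsto J(P,u\one_{A^c})$ is constant on $[0,\eta]$, hence on $(-\infty,\eta]$. Lemma~\ref{lem:compare}(a) identifies its value there as $J_A(P)$.

For $j\in A$ we have $J_{A\setminus\{j\}}(P)\le J_{-j}(P)<J$. So Theorem~\ref{thm:anchor} applies to $A$, and $N^*$ exists. Lemma~\ref{lem:smooth}, the inequality $g_\pi\le G$, and (R3) give in turn
\begin{align*}
g_\pi(P)&\ge2g_\pi(Q)-g_\pi(2Q-P)-C_1\|Q-P\|^2\\
&\ge2g_\pi(Q)-G(2Q-P)-C_1\|Q-P\|^2\\
&\ge2g_\pi(Q)-2G(Q)+G(P)-C\|Q-P\|^2 .
\end{align*}
Since $G(P)=J$, this is \eqref{eq:plugin}.
\end{IEEEproof}

We turn to the algorithm. Given the past, a sample of the cell $(j,y,n)$ has law $P_j^n(y,\cdot)$. We may therefore generate the observations from independent infinite i.i.d.\ sequences, one for each cell.

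Let $\mathcal H_k$ be the following event: for every cell with lag at most $T_k$ and every $i\le T_k$, the empirical law of the first $i$ terms is within $\sqrt{2k/i}$ of the true law in the maximum norm. Hoeffding's inequality bounds the failure probability for one coordinate by $2e^{-4k}$. Hence
\[
\Pr(\mathcal H_k^c)=O(T_k^2e^{-4k})=O(T_k^{-3}).
\]
Once $\delta_k\le\delta$, the event $\mathcal H_k$ implies that $P\in\cC$ throughout epoch $k$. Also, the lags of one chain are lengths of disjoint time intervals, so throughout the epoch
\begin{equation}\label{eq:lags}
\sum_{y,n}n\,m_{jyn}\le T_k\qquad\text{for each }j .
\end{equation}

The next proof follows the analysis of optimism in~\cite{jaksch,ortner}. Inequality \eqref{eq:lags} handles the unbounded number of cells.

\begin{lemma}\label{lem:safe}
On every instance, with high probability, all initial segments of epoch $k$ have shortfall at most $Ck^2\sqrt{T_k}$.
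\end{lemma}
\begin{IEEEproof}
Take $k$ large and assume $\mathcal H_k$. Calibration lasts $O(k^2)$ slots. Since $U\ge J$, exploitation has shortfall at most $k\sqrt{T_k}+1$ at every moment.

Consider a fallback slot. Let $Q$ be the parameter in use and $h$ its solution of \eqref{eq:acoe}. Then $0\le h\le H(\delta_k)=O(k)$ and $J(Q)\ge J$. Put $f_t=I_t+h(x_{t+1})$, and condition the expectations below on the past and the action. By \eqref{eq:acoe},
\begin{multline}\label{eq:three}
J-I_t\le(\E_Qf_t-\E_Pf_t)+(\E_Pf_t-f_t)\\
+\bigl(h(x_{t+1})-h(x_t)\bigr).
\end{multline}
By \eqref{eq:lags} and the Cauchy--Schwarz inequality, the counts at the end of the epoch satisfy
\[
S:=\sum_{j,y,n}\sqrt{m_{jyn}}
\le\sum_{j,y}\Bigl(T_k\sum_{n\le T_k}\frac1n\Bigr)^{1/2}=O(\sqrt{kT_k}).
\]
A slot samples at most two cells. Suppose that it takes the $i$th sample of a cell. Either $i=1$, or the cell had at least $i/2$ samples when $Q$ was chosen. In both cases the laws of the sample under $Q$ and $P$ differ by $O(\sqrt{k/i})$. So the first terms in \eqref{eq:three} add up to $O(k^{3/2}S)$.

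The second terms are martingale differences of size $O(k)$. With high probability all their partial sums are $O(k\sqrt{kT_k})$. The third terms telescope between changes of $Q$. A cell with final count $m\ge1$ causes at most $1+\log_2m\le2\sqrt m$ changes, so these terms contribute $O(k(1+S))$. The total is $O(k^2\sqrt{T_k})$.
\end{IEEEproof}

This coarse bound forces the node to use each essential arm a linear number of times, and those pulls supply accurate estimates.

\begin{lemma}\label{lem:select}
At a regular instance there are an integer $\Lambda$, events $\cG_k$ of high probability, and random variables $D_k$ with $\E D_k^2=O(1/T_k)$, such that the following hold on $\cG_k$ for all large $k$.

(a) No round starts in epoch $k$ once $\Lambda k$ rounds have been made in total.

(b) Calibration ends with $U\le J+\tau_k$, and ADC chooses a policy $\pi\in\Pi_{A,N^*}$.

(c) $J-g_\pi(P)\le C(D_k^2+1/T_k)\le C'k/T_k$.
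\end{lemma}
\begin{IEEEproof}
The event $\cG_k$ is the intersection of $\mathcal H_k$ with the high probability events named below.

\emph{Step 1: samples of the essential arms.} Let $j\in A$ be pulled $\varphi_j$ times in epoch $k-1$, which has $T_k/4$ slots. Lemma~\ref{lem:safe} bounds the VoI of that epoch from below. Lemma~\ref{lem:compare}(a) with $B=[K]\setminus\{j\}$ and the Azuma--Hoeffding inequality bound it from above. With high probability,
\[
(J-J_{-j}(P))T_k/4\le(H+1)\varphi_j+O(k^2\sqrt{T_k}).
\]
So $\varphi_j=\Omega(T_k)$. The solar chain is observed in every slot. Each observation of a chain shows any given value with conditional probability at least $\delta$. Hence, with high probability, for all $j\in A\cup\{0\}$ and all $y$, the cells $(j,y,\cdot)$ together hold at least $cT_k$ samples when epoch $k$ begins.

By \eqref{eq:lags}, at least half of these samples have lag at most $2/c$. Put $c_1=c^2/4$. Throughout epoch $k$, the most frequent lags therefore satisfy
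\begin{equation}\label{eq:frequent}
m_{jyn_y}\ge c_1T_k,\qquad n_y\le1/c_1 ,
\end{equation}
where the second bound follows from the first and \eqref{eq:lags}. Only finitely many maps $\Psi$ can thus occur. By (R2) there is $r>0$ such that each of them satisfies
\begin{equation}\label{eq:inverse}
\|Q_j-P_j\|\le C\|\Psi(Q_j)-\Psi(P_j)\|\quad\text{if }\|Q_j-P_j\|\le r .
\end{equation}
Decrease $r$ so that $Lr\le\eta$, with $L$ from \eqref{eq:perturb} and $\eta$ from \eqref{eq:slack}.

\emph{Step 2: calibration stops.} Given the past, a round adds a sample to any given cell $(j,y,1)$ with probability at least $c_2=\delta^{M+1}$. Choose $\Lambda$ large. With high probability, the first $\Lambda k$ rounds, if that many are made, add at least $c_2\Lambda k/2$ samples to each such cell. This follows from the Azuma--Hoeffding inequality, counting rounds that are never made as successes. From then on in epoch $k$, every $\cC_j$ lies within $O(\Lambda^{-1/2})$ of $P_j$. We take $\Lambda$ so large that this distance is at most $r$.

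For $j\in A\cup\{0\}$, \eqref{eq:frequent} and \eqref{eq:inverse} then give
$\operatorname{diam}\cC_j=O(\sqrt{k/T_k})=o(\tau_k)$.
Apply \eqref{eq:perturb} to all the arms, with $z=\eta\one_{A^c}$. The terms for $j\in A^c$ vanish, so \eqref{eq:slack} gives $U\le J+o(\tau_k)$. By local Lipschitz continuity, $J_A(Q)\ge J-o(\tau_k)$ on $\cC$. Thus $A$ is certified, which proves (a). For large $k$ we have $\Lambda k<k^2$, and $k^2$ rounds fit into the epoch. So calibration ends with some certified set $B$, possibly after fewer rounds.

\emph{Step 3: the class is identified.} Since $P\in\cC$, \eqref{eq:cert} gives
\[
J\le U\le J_B(P)+\tau_k\le J+\tau_k .
\]
Every set $B'$ that omits an essential arm has $J_{B'}(P)\le J-c_3$ for a fixed $c_3>0$. Hence $B\supseteq A$ for large $k$.

On the chains in $B\cup\{0\}$, the estimate $\hat P$ is within $\tau_k$ of $P$. If $B'\subseteq B$ omits an essential arm, then for every $N$
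\[
G_{B',N}(\hat P)\le J_{B'}(\hat P)\le J-c_3+O(\tau_k)<U-1/k .
\]
The finitely many pairs $(A,N)$ with $N<N^*$ also fail the test for large $k$, because their classes are empty or have a continuous $G_{A,N}$ with $G_{A,N}(P)<J$. The pair $(A,N^*)$ passes, because $G_{A,N^*}(\hat P)\ge U-O(\tau_k)$. This proves (b).

\emph{Step 4: the policy is accurate.} Consider the finitely many cells with lag at most $1/c_1$. Let $D_k$ be the largest error, in the maximum norm, of their empirical laws over all sample sizes in $[c_1T_k,T_k]$. Doob's $L^2$ inequality for the centered counts gives
\[
\E D_k^2=O\bigl(T_k/(c_1T_k)^2\bigr)=O(1/T_k).
\]
On $\mathcal H_k$ we also have $D_k^2\le2k/(c_1T_k)$.

Let $j\in A\cup\{0\}$. The true matrix $P_j$ is a candidate in the definition of $\hat P_j$. So $\Psi(\hat P_j)$ and $\Psi(P_j)$ differ by at most $2D_k$ in each entry. Since $\|\hat P_j-P_j\|\le\tau_k\le r$, \eqref{eq:inverse} gives $\|\hat P_j-P_j\|\le CD_k$. The gains in $\Pi_{A,N^*}$ do not depend on the other chains. Apply \eqref{eq:plugin} with $Q$ equal to $\hat P$ on $A\cup\{0\}$ and to $P$ elsewhere. This proves (c).
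\end{IEEEproof}

We can now bound the regret of ADC.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). On every instance, ADC has regret
\[
R_T=O(\sqrt T\ln^2T).
\]
On every regular instance, and hence on Lebesgue-almost every instance $(v,P)$, it has regret
\[
R_T=O(\ln T).
\]
\end{theorem}
\begin{IEEEproof}
Let slot $T$ lie in epoch $\kappa$, so that $T_\kappa\le2T$. An event of probability $O(T_k^{-3})$ contributes $O(T_k^{-2})$ to the expected shortfall of epoch $k$. Summing Lemma~\ref{lem:safe} over $k\le\kappa$ gives the first bound.

Now let the instance be regular. The finitely many epochs that are too early for Lemma~\ref{lem:select} cost $O(1)$. By part (a) of that lemma, the epochs $k\le\kappa$ in which $\cG_k$ holds contain at most $\Lambda\kappa$ rounds altogether. The others contain at most $\sum_kk^2\Pr(\cG_k^c)=O(1)$ rounds in expectation. So calibration costs $O(\kappa)$.

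It remains to show that the other slots of epoch $k$, up to slot $T$, have expected shortfall $O(1)$. Let $\cG_k'$ be the event that conclusion (b) of Lemma~\ref{lem:select} holds and $J-g_\pi(P)\le C'k/T_k$. It contains $\cG_k$, and it is determined when calibration ends. Condition on a history in $\cG_k'$, and suppose that $\pi$ is followed to the end of the epoch. By \eqref{eq:poisson}, its first $n$ slots earn
\[
ng_\pi(P)+Z_n+O(1),
\]
where $Z_n$ is a martingale with bounded increments. The constants are uniform over $\Pi_{A,N^*}$. With high probability, for all $n\le T_k/2$, the sum of $U-I_t$ is therefore at most
\[
\tfrac12k\sqrt{T_k}+O(k)+O(\sqrt{kT_k})<k\sqrt{T_k}
\]
for large $k$. So ADC abandons $\pi$ with conditional probability $O(T_k^{-3})$. The conditional expected shortfall is then at most $T_k(J-g_\pi(P))+O(1)$. Taking expectations and using Lemma~\ref{lem:select}(c), we obtain the bound
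\[
CT_k\bigl(\E D_k^2+1/T_k\bigr)+O\bigl(T_k\Pr(\cG_k^c)\bigr)+O(1)=O(1).
\]
There are $\kappa=O(\ln T)$ epochs, and the second bound follows.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}
This section shows in what sense Theorem~\ref{thm:main} is sharp. The policies considered depend on neither $P$ nor $T$.

\subsection{The Logarithmic Order}
The first bound adapts the change of measure of Lai and Robbins~\cite{lai}.

\begin{theorem}\label{thm:log}
Let $(v,P)$ be regular and let arm $j$ be inessential for it. Let $Q\in\Theta$ differ from $P$ only in chain $j$, with arm $j$ essential for $(v,Q)$. If a policy has regret $O(T^\gamma)$ on $(v,Q)$ for some $\gamma\in(0,1)$, then it has regret $\Omega(\ln T)$ on $(v,P)$.
\end{theorem}
\begin{IEEEproof}
Let $\varphi$ count the pulls of $j$ in $T$ slots. Sum \eqref{eq:acoe} with the bonus from (R1), and use \eqref{eq:VT}. This gives $\eta\E_P\varphi\le R_T(P)+O(1)$.

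Under $Q$, let $\Gamma\ge0$ be the total amount by which the chosen actions fall short of the maximum in \eqref{eq:acoe}. Up to a bounded term, the total VoI is $TJ(Q)-\Gamma$ plus a martingale with bounded increments. In particular $\E_Q\Gamma=O(T^\gamma)$. Compare this with Lemma~\ref{lem:compare}(a). Outside an event of exponentially small probability,
\[
\Gamma+(H+1)\varphi\ge\tfrac12T\bigl(J(Q)-J_{-j}(Q)\bigr).
\]
Markov's inequality then gives $\Pr_Q(\varphi\le cT)=O(T^{\gamma-1})$ for a small $c>0$.

If $\E_P\varphi>cT/2$, the regret on $P$ at this horizon is linear. Otherwise $\Pr_P(\varphi\le cT)\ge1/2$. By the chain rule, the Kullback--Leibler divergence between the laws of the history under $P$ and $Q$ is $O(\E_P\varphi)$. By the data processing inequality it is at least $\frac12(1-\gamma)\ln T-O(1)$. Hence $\E_P\varphi=\Omega(\ln T)$.
\end{IEEEproof}

Such instances can have positive measure. Take an unconstrained node with two arms, where the levels of arm~1 lie strictly between the two levels of arm~2. If both rows of $P_2$ put enough mass on the low level, then always pulling arm~1 is optimal. If both rows of $Q_2$ put enough mass on the high level, then arm~2 is essential. These conditions are open.

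\subsection{The Exceptional Instances}
Consider the following node, which serves its arms in rotation. The solar states are dark, dim and bright, independent and uniform. The node state is $e\in\{1,2,3\}$ and starts at $1$. A dark slot resets $e$ to $1$, a dim slot leaves it unchanged, and a bright slot advances it cyclically. Arms can be pulled only in bright slots: arm~1 if $e=1$, arm~2 if $e=2$, and either arm if $e=3$. Conditions (A1)--(A3) hold with $M=4$ and $\cE_\circ=\{1\}$.

Both arms have levels $0$ and $1$. Arm $j$ keeps its value with probability $(1+\rho_j)/2$, where $\rho$ lies in the triangle $\mathcal D=\{0<\rho_2<\rho_1<1\}$.

\begin{theorem}\label{thm:baire}
For this node, take any policy and any positive function $\phi(T)=o(\sqrt T)$. Then
\[
\limsup_{T\to\infty}R_T(\rho)/\phi(T)=\infty
\]
for all $\rho$ in a dense $G_\delta$ subset of $\mathcal D$.
\end{theorem}
\begin{IEEEproof}
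The node state does not depend on the actions. Call a bright slot with $e=3$ a \emph{choice slot}. Reveal arm $e$ in every bright slot with $e\in\{1,2\}$, whether or not it is pulled. In a choice slot, the latest revealed values are those of the current rotation, with ages $n_1>n_2$. The conditional mean of arm $j$ is $(1\pm\rho_j^{n_j})/2$, according to its value.

Consider the policy that pulls whenever it can and takes the larger conditional mean in choice slots. It needs no extra information, and outside choice slots it earns at least as much as any policy. So the regret of any policy is at least its expected total loss of conditional mean in choice slots.

Fix $\rho\in\mathcal D$ with $\rho_1^{n_1}=\rho_2^{n_2}$ for some integers $n_1>n_2\ge1$. Such points are dense, since the condition says that $\ln\rho_2/\ln\rho_1$ is rational. Put $\rho^\pm=(\rho_1\pm\varepsilon,\rho_2)$ with $\varepsilon=c/\sqrt T$. Let $F_t$ be the event that $t$ is a choice slot with ages $n_1,n_2$ and with both revealed values equal to $1$. For $t\ge n_1+2$ its probability is at least some $q>0$, uniformly near $\rho$.

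The Kullback--Leibler divergence between the laws of all the chains up to slot $T$ under $\rho^+$ and $\rho^-$ is $O(T\varepsilon^2)=O(c^2)$. By Pinsker's inequality, we can fix $c$ so small that their total variation distance is at most $q/2$. Then
\[
\Pr\nolimits_{\rho^+}(F_t,\,a_t\ne1)+\Pr\nolimits_{\rho^-}(F_t,\,a_t=1)\ge q/2 .
\]
On $F_t$, every action other than arm~1 loses $\Omega(\varepsilon)$ under $\rho^+$, and arm~1 loses $\Omega(\varepsilon)$ under $\rho^-$. Summing over $t$ gives, for all large $T$,
\begin{equation}\label{eq:twopoint}
R_T(\rho^+)+R_T(\rho^-)\ge c(\rho)\sqrt T ,\qquad c(\rho)>0 .
\end{equation}
For fixed $T$, the regret is continuous in the parameters. So the set
\[
O_i=\bigcup_{T\ge i}\{\rho'\in\mathcal D:\ R_T(\rho')>i\,\phi(T)\}
\]
is open. It is dense by \eqref{eq:twopoint}, because $\rho^\pm\to\rho$ and $\phi(T)=o(\sqrt T)$. By Baire's theorem $\bigcap_iO_i$ is a dense $G_\delta$ set, and each of its points has the stated property.
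\end{IEEEproof}

Thus, in the model of Section~\ref{sec:model}, the first bound of Theorem~\ref{thm:main} is optimal up to its logarithmic factor, even when constants may depend on the instance.

\section{Related Work}\label{sec:related}
This section compares our results with work on learning under energy constraints and on restless bandits.

\textbf{Replenished budgets.} The budget-dynamic MAB and its Markov model are due to Zhang~\cite{zhang}. Kumar and Kleinberg~\cite{kumar} prove logarithmic regret against a linear program for replenishable resources, under nondegeneracy and separation assumptions. Elumar, Tekin and Ya\u{g}an~\cite{elumar} give a horizon-free logarithmic bound when the arm costs are separated from the replenishment rate. Chen et al.~\cite{chen} study replenishment when rewards are seen before each decision. Between them, these works allow random consumption, several resources and unlimited storage, which we do not treat. They all assume that outcomes are independent over time. Sakulkar and Krishnamachari~\cite{sakulkar} learn power allocations for a battery with finitely many levels. For finite communicating decision processes in general, UCRL2 has a logarithmic bound in terms of the gap between the best and the second best gain~\cite{jaksch}.

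Our setting has correlated, partially observed rewards and infinitely many states, so none of these bounds applies to it.

\textbf{Restless bandits.} Logarithmic regret against the best single arm is known for restless Markov rewards~\cite{liu}. Against the optimal policy, Ortner, Ryabko, Auer and Munos~\cite{ortner} obtain $\widetilde O(\sqrt T)$. They also give a minimax lower bound of order $\sqrt T$, in which the hard instance depends on $T$. The hard instances of Theorem~\ref{thm:baire} are fixed. Later work gives Bayesian $\widetilde O(\sqrt T)$ bounds for episodic problems~\cite{jung} and a computationally lighter $\widetilde O(T^{2/3})$ algorithm for birth--death arms~\cite{wang}. Dai, Gai, Krishnamachari and Zhao~\cite{dai} obtain nearly logarithmic regret when an optimal policy is known to lie in a given finite list. The closest result is that of Tekin and Liu~\cite{tekin}. They prove logarithmic regret against the optimal policy for positive transition matrices, under a gap hypothesis on the optimality equation and with an exploration rate that must be large enough for the instance.

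Theorem~\ref{thm:main} needs no finite list, gap or tuning, and it allows a battery. Its regularity conditions are proved to hold almost everywhere. Alexandrov's theorem has been used before to obtain generic quadratic behavior in convex optimization~\cite{bolte}. The gain is not convex in the transition matrices in general, and the anchored classes are what make that theorem applicable here.

\section{Conclusion}\label{sec:conclusion}
This paper studied duty cycling when the harvest and the VoI are unknown Markov processes. ADC comes within $O(\ln T)$ of the true optimal policy on almost every instance, and within $O(\sqrt T\ln^2T)$ on every instance. The first order is optimal, and the second is optimal up to its logarithmic factor.

Several questions remain. Our null set is taken jointly over the VoI levels and the transition matrices. The levels are varied only to secure (R1), and we do not know whether that condition holds for almost every $P$ when the levels are fixed. We have not determined the best constant in front of $\ln T$. Finally, a practical node will need a cheaper way to plan within an anchored class.

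\begin{thebibliography}{99}
\bibitem{zhang} J.~Zhang. Value of information aware opportunistic duty cycling in solar harvesting sensor networks. arXiv:1511.08331, 2015.
\bibitem{kumar} R.~Kumar and R.~Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2209.12013.
\bibitem{elumar} E.~C. Elumar, C.~Tekin, and O.~Ya\u{g}an. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.
\bibitem{ortner} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos. Regret bounds for restless Markov bandits. \emph{Theoretical Computer Science}, 558:62--76, 2014.
\bibitem{dai} W.~Dai, Y.~Gai, B.~Krishnamachari, and Q.~Zhao. The non-Bayesian restless multi-armed bandit: A case of near-logarithmic regret. arXiv:1011.4752, 2010.
\bibitem{tekin} C.~Tekin and M.~Liu. Optimal adaptive learning in uncontrolled restless bandit problems. arXiv:1107.4042, 2011.
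\bibitem{platzman} L.~K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. \emph{SIAM Journal on Control and Optimization}, 18(4):362--380, 1980.
\bibitem{hsu} S.-P. Hsu, D.-M. Chuang, and A.~Arapostathis. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. \emph{Systems \& Control Letters}, 55(2):165--173, 2006.
\bibitem{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.
\bibitem{graves} T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35(3):715--743, 1997.
\bibitem{evans} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
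\bibitem{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.
\bibitem{chen} Y.~Chen, Y.~Zhou, B.~Mo, J.~Ying, Y.~Ruan, and Z.~Ye. Online linear programming with replenishment. arXiv:2601.14629, 2026.
\bibitem{sakulkar} P.~Sakulkar and B.~Krishnamachari. Online learning schemes for power allocation in energy harvesting communications. arXiv:1607.02552, 2016.
\bibitem{liu} H.~Liu, K.~Liu, and Q.~Zhao. Learning in a changing world: Restless multiarmed bandit with unknown dynamics. \emph{IEEE Transactions on Information Theory}, 59(3):1902--1916, 2013.
\bibitem{jung} Y.~H. Jung and A.~Tewari. Regret bounds for Thompson sampling in episodic restless bandit problems. In \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{wang} S.~Wang, L.~Huang, and J.~C.~S. Lui. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. In \emph{Advances in Neural Information Processing Systems}, 2020.
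\bibitem{bolte} J.~Bolte, A.~Daniilidis, and A.~S. Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Mathematics of Operations Research}, 36(1):55--70, 2011.
\end{thebibliography}
\end{document}
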